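# How Much Can the Last Experimenter Be Paid? Markov Equilibria of Poisson Bandit Games with Patient Players

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the bandit game of Keller and Rady (2010), successes arrive at rate $\lambda_1$ on a good risky arm and at rate $\lambda_0\in\,]0,\lambda_1[$ on a bad one. The team experiments longer if the player who experiments last is promised a higher continuation value. We determine how far this can go in Markov perfect equilibria with finitely many switches when the players are patient. For any fixed number $N$ of players, we find the limit, as the discount rate vanishes, of the ratio between the lowest equilibrium stopping belief and the efficient one. The limit equals one if and only if $N\le\lambda_1/(\lambda_1-\lambda_0)$. With two players, it is the same as for the best perfect Bayesian equilibrium of the game with frequent actions. For two sufficiently patient players, a Markov equilibrium with the highest average equilibrium payoff at all beliefs simultaneously exists if $\lambda_1<2\lambda_0$, and does not exist if $\lambda_1>2\lambda_0$.

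Keywords: Strategic Experimentation, Poisson Bandit, Markov Perfect Equilibrium, Encouragement Effect, Last Experimenter.

JEL Classification Numbers: C73, D83, O32.

## 1 Introduction

When a research consortium is about to abandon a project, somebody has to run the final trial. That member bears the whole cost of the trial, while a success would revive the project for everybody. How long the group persists therefore depends on how much of the revived project's value goes to this one member. Without transfers, he can be paid only in relief from future work.

This paper asks how large that payment can be, and whether the group must lose anything by making it. The setting is the game of Keller and Rady (2010), henceforth KR, in which $N$ players operate identical two-armed bandits and a success is good but inconclusive news. The equilibria that KR construct analytically give all players the same continuation value after a success. In numerical examples with two players, they find that favoring the last experimenter prolongs experimentation but lowers the average payoff at optimistic beliefs. They take this as a sign that no equilibrium is best at all beliefs.

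We first bound the payment. Suppose that a success occurs just before the team would have stopped, and fix a belief between the stopping belief and the new one. The last experimenter cannot do better than to learn for free until the belief falls to that level, and to receive the team's entire remaining surplus if it does. The least of these bounds holds at every discount rate.

Our first main result is that the bound is attained in the limit as the discount rate tends to zero, all other parameters being fixed. With $\rho=\lambda_1/\lambda_0$, the lowest equilibrium stopping belief, divided by the single-agent cut-off, converges to

$$\omega_N=\max_{1\le t\le\rho}\ \frac{\rho-1-\ln(\rho/t)}{\rho-1+(N-1)(t-1)}.\tag{1}$$

This is also the limiting factor by which the team reduces the probability of abandoning a good arm, relative to a single agent. A planner achieves the factor $1/N$. We find that $\omega_N=1/N$ exactly when $N\le\lambda_1/(\lambda_1-\lambda_0)$, and that $\omega_N$ stops falling altogether at a finite team size. For $\rho=1.1$, for example, teams of up to 11 match the planner in the limit, and no team improves on one of 23. Equilibria with equal post-success values stay bounded away from $\omega_N$.

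Our second main result concerns two players and a small but fixed discount rate. If $\lambda_1<2\lambda_0$, the payment is costless. One equilibrium gives the last experimenter the *entire* surplus after a last-minute success, and it has the highest average payoff of all Markov equilibria at every belief. If $\lambda_1>2\lambda_0$, no equilibrium is best at every belief. For patient players, KR's suggestion is thus false on one side of $\lambda_1=2\lambda_0$ and true on the other.

The encouragement effect was identified by Bolton and Harris (1999). It is absent under conclusive news ($\lambda_0=0$). There, Keller, Rady and Cripps (2005) show that equilibria with finitely many switches stop at the single-agent cut-off, and they approach the efficient cut-off by means of infinitely many switches. Hörner, Klein and Rady (2022) characterize the best perfect Bayesian equilibrium of the discrete-time game with frequent actions, using history-dependent punishments. We show that two patient players reach asymptotically the same stopping belief with Markov strategies, while larger teams may not. Bolton and Harris (2000) and Keller and Rady (2020) study undiscounted games with a background signal. Learning never stops in those models, so our question does not arise.

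Section 2 sets up the model. Section 3 bounds the last experimenter's reward. Section 4 determines the lowest stopping belief. Section 5 studies uniformly best equilibria for two players. Section 6 concludes. The equilibrium constructions are in the Appendix.

## 2 Poisson Bandits

There are $N\ge2$ players with discount rate $r>0$. Each divides a unit resource between a safe arm S, with flow payoff $s$, and a risky arm R. A fraction $k$ allocated to R yields lump-sums of mean $h$ at rate $k\lambda_1$ if the arm is good and $k\lambda_0$ if it is bad, where $0<\lambda_0h<s<\lambda_1h$. The risky arms are all of the same type and conditionally independent. Actions and outcomes are public, and $p$ denotes the common belief that the arms are good.

As in KR, a strategy $k_n$ is a left-continuous function of the belief that is Lipschitz on each of finitely many intervals. We write $K=\sum_nk_n$ and $K_{\neg n}=K-k_n$. *Equilibrium* means Markov perfect equilibrium in such strategies. The *stopping belief* of an equilibrium is $\bar p=\inf\{p:K(p)>0\}$.

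Stopping beliefs are of order $r$, so we rescale. Let

$$\rho=\frac{\lambda_1}{\lambda_0},\qquad\phi=\rho-1-\ln\rho,\qquad\varepsilon=\frac r{\lambda_0\phi},\qquad y=\frac1\varepsilon\,\frac{\lambda_1h-s}{s-\lambda_0h}\,\frac p{1-p},$$

and write a payoff function, in per-period units, as $u(p)=s+\varepsilon(s-\lambda_0h)(1-p)f(y)$. A success moves $y$ to $\rho y$. Up to the common factor $(s-\lambda_0h)(1-p)$, KR's opportunity cost $c(p)$ and benefit of experimentation $b(p,u)$ become

$$\gamma(y)=1-\varepsilon y\qquad\text{and}\qquad Lf(y)=\frac{f(\rho y)-f(y)-(\rho-1)yf'(y)}{\phi},$$

where $f'$ is the left derivative. We also put $Af=Lf-\varepsilon f$. We call $f$ *regular* if it is continuous, left-differentiable and $C^1$ outside a finite set, and $f(y)-y$ is bounded.

We use the following facts from Sections 3 and 4 of KR. (Section and proposition numbers refer to the 2009 version of their paper.)

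First, a profile is an equilibrium with payoffs $f_1,\dots,f_N$ if and only if these functions are regular and, at every $y$,

$$\varepsilon f_n=K\,Lf_n-k_n\gamma,\qquad k_n\in\arg\max_{k\in[0,1]}k\,(Lf_n-\gamma).\tag{2}$$

Where $K>0$, the first equation shows that $Lf_n-\gamma$ has the sign of $\varepsilon f_n-K_{\neg n}\gamma$. In equilibrium, $Lf_n\ge0$.

Second, let $\mu_N>0$ solve $Ly^{-\mu}=(\varepsilon/N)y^{-\mu}$. The efficient cut-off $p_N^*$ corresponds to $y_N^*=\mu_N/[\varepsilon(1+\mu_N)]$. To its left, the efficient average payoff $f_N^*$ vanishes and $NLf_N^*<\gamma$. Each equilibrium payoff is at least the single-agent value $f_1^*$, and the average is at most $f_N^*$.

Third, all players use R above the myopic cut-off $1/\varepsilon$, where equilibrium payoffs have the form

$$y-1/\varepsilon+\xi\,(\varepsilon y)^{-\mu_N}.\tag{3}$$

The full-information payoff is $f(y)=y$. In equilibrium, therefore, $f_n\le y$ and $\xi\in[0,1/\varepsilon]$. Moreover $Lf_n\le1$, because $Lf_n\le\gamma$ if $k_n<1$ and $Lf_n=(\varepsilon f_n+\gamma)/K$ if $k_n=1$. Finally, $\mu_N\le\varepsilon/N$ and $N\mu_N/\varepsilon\to1$ as $\varepsilon\to0$. Hence $y_1^*<1$ and $y_N^*\to1/N$.

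Unless stated otherwise, limits and the symbols $o$ and $O$ refer to $r\to0$ with all other parameters fixed.

Let $Y$ be the process with generator $L$. It jumps from $y$ to $\rho y$ at rate $1/\phi$ and otherwise falls at speed $(\rho-1)y/\phi$. It is a martingale, and $\ln Y$ has mean drift $-1$. As $Y$ has no downward jumps, Wald's identity gives $\mathrm E_y\tau_z=\ln(y/z)$ for the hitting time $\tau_z$ of any $z\le y$. For regular $f$ with bounded $Lf$, Dynkin's formula (Davis, 1993) applied to $f(y)-y$ yields

$$f(y)-f(z)=y-z-\mathrm E_y\int_0^{\tau_z}Lf(Y_t)\,dt.\tag{4}$$

**Lemma 1** *Let $f$ and $g$ be regular on $[z,\infty[$. The following hold on $]z,\infty[$.*

*(a) If $0\le Lf\le1$, then $1-1/y\le f'\le1$.*

*(b) If $|Lf-\beta|\le C\sqrt{\varepsilon y}$ for constants $\beta$ and $C$, then $|f'-1+\beta/y|\le C'\sqrt{\varepsilon/y}$, where $C'$ depends only on $C$ and $\rho$.*

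*(c) If $f(z)\le g(z)$, $f-g\to0$ at infinity, and $Lf\ge Lg$ wherever $f>g$, then $f\le g$.*

PROOF: Part (a) follows from (4). For (b), note that $L\sqrt y=-\kappa\sqrt y$ with $\kappa=(\sqrt\rho-1)^2/(2\phi)$. Dynkin's formula and Fatou's lemma give $\kappa\,\mathrm E_y\int_0^{\tau_x}\sqrt{Y_t}\,dt\le\sqrt y-\sqrt x$ for $x<y$. Insert this into (4) and let $x\uparrow y$. For (c), suppose that $f-g$ has a positive maximum. At the largest maximizer, its left derivative is non-negative and its jump term is negative. So $L(f-g)<0$ there, a contradiction. ■

In particular, every equilibrium payoff satisfies

$$f_n'\le1,\qquad\text{and}\qquad y-1-\ln y\le f_n(y)\le y\quad\text{for }y\ge1.\tag{5}$$

## 3 An Upper Bound on the Payoff of the Last Experimenter

Let $\bar y$ be the rescaled stopping belief. KR's Proposition 5 rests on the indifference of a player who experiments alone just above $\bar y$. We need this indifference in all equilibria, including those without such a player.

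**Lemma 2** *In any equilibrium, $y_N^*\le\bar y\le y_1^*$ and $\max_nf_n(\rho\bar y)=\phi\gamma(\bar y)$.*

PROOF: Below $y_N^*$ all payoffs vanish and $Lf_n\le NLf_N^*<\gamma$, so nobody experiments. Above $y_1^*$ payoffs are positive, so $K>0$. Left-continuity gives $K(\bar y)=0$, and optimality of S at $\bar y$ gives $f_n(\rho\bar y)\le\phi\gamma(\bar y)$.

Suppose that all these inequalities are strict. Take an interval $]\bar y,\bar y+\eta[$ on which strategies are Lipschitz and payoffs are $C^1$, and put $w_n=\varepsilon f_n/\gamma$. Wherever $k_n>0$ we have $Lf_n\ge\gamma$. For small $\eta$, this makes $f_n'$ negative and bounded away from zero at such points. As $f_n(\bar y)=0$, it also makes $w_n'<0$.

Since $w_n\ge0$, no $k_n$ can have a positive right limit at $\bar y$. So $K(\bar y+)=0$, and we may assume that all $k_n<1$ on the interval. Each active player is then indifferent, which means $w_n=K-k_n$.

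Consider a point where all strategies are differentiable. The inactive players have $k_n'=0$ there. If $a\ge1$ players are active, summing over them gives $(a-1)K'=\sum w_n'<0$. Hence $K'\le0$ almost everywhere, so $K=0$ on the interval. This contradicts the definition of $\bar y$. ■

If all players use R above $z$ and S below, their total payoff at $y\ge z$ is

$$T_z^\varepsilon(y)=N\left[y-1/\varepsilon+(1/\varepsilon-z)(z/y)^{\mu_N}\right].$$

**Proposition 1 (Maximal reward)** *For any $r>0$, every equilibrium satisfies $\sum_nf_n\le T_{\bar y}^\varepsilon$ on $[\bar y,\infty[$, and*

$$\phi\gamma(\bar y)=\max_nf_n(\rho\bar y)\le\min_{\bar y\le x\le\rho\bar y}\left\{T_{\bar y}^\varepsilon(x)+\rho\bar y-x\right\}.\tag{6}$$

PROOF: The function $T=T^\varepsilon_{\bar y}$ solves $LT=\gamma+\varepsilon T/N$. It is convex, and its slope at $\bar y$ is non-negative because $\bar y\ge y_N^*$. So $T\ge0$. Wherever $F=\sum_nf_n$ exceeds $T$, we thus have $K>0$ and $LF=\gamma+\varepsilon F/K\ge LT$. Lemma 1(c), applied to $F/N$ and $T/N$, gives $F\le T$. By (5),

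$$f_n(\rho\bar y)\le f_n(x)+\rho\bar y-x\le T(x)+\rho\bar y-x.\qquad■$$

Taking $x=\bar y$ gives $(\lambda_1-\lambda_0)\,\bar p\,(\lambda_1h-s)\ge rc(\bar p)$. So no team goes further than would a single agent with the same expected payoffs and *conclusive* news arriving at rate $\lambda_1-\lambda_0$.

## 4 The Lowest Stopping Belief

As $r\to0$, $T_z^\varepsilon(y)$ converges locally uniformly to $T_z(y)=N(y-z)-\ln(y/z)$. Writing $z$ for $\bar y$ and $x=tz$, we see that the bound in (6) becomes

$$M(z)=\min_{1\le t\le\rho}\left\{[\rho-1+(N-1)(t-1)]\,z-\ln t\right\}.$$

This function is strictly increasing, and $M(\omega_N)=\phi$ for the number $\omega_N$ in (1). Taking $t=\rho$ in (1) shows that $\omega_N\ge1/N$.

An equal share $T_z(\rho z)/N$ of the surplus reaches $\phi$ at

$$\omega_N^{=}=\frac{\phi+(\ln\rho)/N}{\rho-1}\in\,]1/N,1[.$$

For $z>1/N$ and $x\in[z,\rho z]$,

$$T_z(x)+\rho z-x-\tfrac1NT_z(\rho z)=(1-\tfrac1N)T_z(x)+\tfrac1N\ln(\rho z/x)>0.$$

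Hence $\omega_N<\omega_N^=$.

**Proposition 2 (Lowest stopping belief)** *Fix $N\ge2$ and $\lambda_1>\lambda_0>0$.*

*(i) Along any sequence of equilibria with $r\to0$, $\liminf\bar y\ge\omega_N$.*

*(ii) For each $z\in\,]\omega_N,\omega_N^=[$ and all sufficiently small $r$, there is an equilibrium with $K=0$ on $[0,z]$ and $K\ge1$ on $]z,\infty[$.*

*Consequently, the infimum of $\bar p/p_1^*$ over all equilibria tends to $\omega_N$ as $r\to0$, and that of $\bar p/p_N^*$ tends to $N\omega_N$.*

PROOF: By Lemma 2 and (6), every limit point $z$ of $\bar y$ satisfies $M(z)\ge\phi$. This proves (i). Part (ii) is proved in the Appendix. The last statement follows because $y_N^*\to1/N$ and ratios of vanishing beliefs are asymptotic to ratios of odds. ■

Given a good arm, $1/y$ is a martingale. Starting from $y>z$, the equilibria in (ii) therefore abandon a good arm with probability $z/y$. This justifies the interpretation of $\omega_N$ in the Introduction.

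As in KR's Proposition 6, the players in these equilibria take turns at pessimistic beliefs and act symmetrically at optimistic ones. Their average payoff solves $Lf=H(y,f)$, where

$$H(y,f)=\max\left\{\frac{\varepsilon f+\gamma}N,\ \min\left\{\gamma,\ \varepsilon f+\frac\gamma N\right\}\right\}.\tag{7}$$

The three terms correspond to everybody using R, everybody being indifferent, and one player using R at a time.

What is new is the division of the turns. Player 1 does less than his share at the beliefs that follow a last-minute success. He makes up for this at much higher beliefs, which are unlikely to be reached from there. For small $r$, the turn-taking range is many jumps wide, so the accounts can be balanced within it and the intensity of experimentation does not suffer.

**Corollary 1 (Team size)** *If $N\le\lambda_1/(\lambda_1-\lambda_0)$, then $\omega_N=1/N$. If $N-1\ge(\rho-1)/\phi$, then $\omega_N=\phi/(\rho-1)>1/N$. In all other cases, $1/N<\omega_N<1/(N-1)$.*

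PROOF: The ratio $\omega(t)$ in (1) is a strictly concave function divided by a positive affine one, so it is single-peaked. Its derivative has the sign of $1/t-(N-1)\omega(t)$. The three cases are those of a maximum at $t=\rho$, at $t=1$, and in the interior. In the last case, $\omega(\rho)<\omega_N=1/[(N-1)t]$. ■

Hörner, Klein and Rady (2022, Theorem 1) show that, in the frequent-action limit, the best perfect Bayesian equilibrium yields the average payoff of a common cut-off $\hat y\in[y_N^*,y_1^*]$. In our variables, this cut-off solves

$$T_{\hat y}^\varepsilon(\rho\hat y)-(N-1)f_1^*(\rho\hat y)=\phi\gamma(\hat y),\tag{8}$$

and it is efficient if and only if $\rho y_N^*\le y_1^*$.

**Corollary 2 (Comparisons)** *Let $r\to0$.*

*(i) In the symmetric equilibrium, $\bar y\to1$.*

*(ii) Along equilibria in which all players have the same payoff at $\rho\bar y$, $\liminf\bar y\ge\omega_N^=>\omega_N$.*

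*(iii) If $N=2$, then $\hat y\to\omega_2$. If $N/(N-1)<\rho<N$, then $\hat y\to1/N<\omega_N$.*

PROOF: By KR's Proposition 3, the symmetric payoff pastes smoothly at $\bar y$, and all players are active above $\bar y$. So $\max\{\gamma,0\}\le Lf\le1$ there, and Lemma 1(b) with $\beta=1$ gives (i).

In (ii), Proposition 1 gives $N\phi\gamma(\bar y)\le T^\varepsilon_{\bar y}(\rho\bar y)$, and we pass to the limit.

For (iii), $f_1^*(y)$ converges locally uniformly to $y-1-\ln y$ for $y\ge1$ and to zero for $y\le 1$. When $N=2$ and $\hat y\to z$, the left side of (8) thus tends to $T_z(x)+\rho z-x$ at $x=\min\{1,\rho z\}$, which is $M(z)$. So $z=\omega_2$. When $\rho<N$, the efficiency condition holds for small $r$, and Corollary 1 completes the proof. ■

## 5 Uniformly Best Equilibria

Let $N=2$. We call an equilibrium *uniformly best* if, at every belief, its average payoff is at least that of every other equilibrium.

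In any equilibrium, the average payoff $\bar f$ satisfies

$$L\bar f\ge H(y,\bar f)\qquad\text{wherever }\bar f>0.\tag{9}$$

Indeed, $L\bar f=\varepsilon\bar f/K+\gamma/2$ there. This is always at least $(\varepsilon\bar f+\gamma)/2$, and it is at least $\varepsilon\bar f+\gamma/2$ if $K\le1$. If $K>1$, both players are active, so $L\bar f\ge\gamma$. Keller, Rady and Cripps (2005) rank equilibria under conclusive news by similar comparisons of intensities.

**Proposition 3 (Small jumps)** *Let $N=2$ and $\lambda_0<\lambda_1<2\lambda_0$. For all sufficiently small $r$, there is a uniformly best equilibrium. In every such equilibrium, the average payoff pastes smoothly at the stopping belief, and a success at that belief would leave one player with exactly the safe payoff.*

PROOF: Step A of the Appendix constructs a point $z^*\to1/2$ and a regular $C^1$ function $U$. This function vanishes on $[0,z^*]$, is increasing and solves $LU=H(y,U)$ on $[z^*,\infty[$, and has the form (3) above $1/\varepsilon$. At $z^*$, its equation reads

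$$2U(\rho z^*)=\phi\gamma(z^*).\tag{10}$$

For $y\le z^*$, therefore, $LU=U(\rho y)/\phi\le\gamma/2=H(y,0)$. As $H$ is non-decreasing in its second argument, (9) and Lemma 1(c) give $\bar f\le U$ in every equilibrium. The Appendix constructs an equilibrium with $\bar f=U$.

In any equilibrium with $\bar f=U$, we have $\bar y\le z^*$. By Lemma 2 and (10),

$$\phi\gamma(\bar y)=\max_nf_n(\rho\bar y)\le2U(\rho\bar y)\le\phi\gamma(z^*).$$

So $\bar y=z^*$, and one player receives all of $2U(\rho z^*)$. ■

When $\rho>2$, a last-minute success carries the belief past the single-agent cut-off, so the other player must keep some surplus. It then pays to make him work alone even at some beliefs where joint experimentation would be faster. This gives the last experimenter a first-order gain for a second-order loss of surplus, and so lowers the stopping belief. At optimistic beliefs, however, the loss dominates once $r$ is small.

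**Proposition 4 (Large jumps)** *Let $N=2$ and $\lambda_1>2\lambda_0>0$. For all sufficiently small $r$, no equilibrium is uniformly best.*

PROOF: See the Appendix. ■

## 6 Concluding Remarks

Free-riding makes a team experiment too slowly and stop too early. With inconclusive news and patient players, a team of at most $\lambda_1/(\lambda_1-\lambda_0)$ members can remove the second distortion asymptotically by scheduling turns. The first distortion remains, since only one player works at a time near the stopping belief.

Proposition 1 holds at every discount rate, but the other propositions require $r$ to be small, and we have not computed how small. We also leave open whether a uniformly best equilibrium exists when $\lambda_1=2\lambda_0$ or when $N\ge3$. For $N\ge3$, the argument for (9) fails because an intensity above one no longer requires every player to be active.

## Appendix

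Steps A–C are shared by the proofs that follow. Shooting from optimistic beliefs, and matching payoffs at the endpoints of short intervals, are techniques from the proof of KR's Proposition 6. We apply the second to unequal targets. Throughout, $\varepsilon$ is small.

*Step A: The average payoff.* For $\xi\in[0,1/\varepsilon]$, let $f_\xi$ equal (3) on $[1/\varepsilon,\infty[$. Continue it down to $1/(2N)$ by solving $Lf=H(y,\langle f\rangle)$, where $\langle f\rangle$ is $f(y)$ truncated to $[0,y]$. On each interval $[\rho^{-i-1}/\varepsilon,\rho^{-i}/\varepsilon]$ this is an ODE with a Lipschitz right-hand side. So $f_\xi$ is well defined, $C^1$, and continuous in $\xi$.

We have $\gamma/N\le Lf_\xi\le\gamma/N+\varepsilon y$ below $1/\varepsilon$, and $0\le Lf_\xi\le1/N$ above. Lemma 1 gives $f_\xi'\le1$ and, uniformly in $\xi$,

$$f_\xi'(y)=1-\frac1{Ny}+O\big(\sqrt{\varepsilon/y}\big).\tag{A.1}$$

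Thus $f_0(1)<0$, while $f_{1/\varepsilon}(y)\ge y$ for $y\le1/\varepsilon$. We select $f=f_\xi$ by the intermediate value theorem, in one of two ways.

*Case 1.* For fixed $z\in\,]1/N,1[$, choose $\xi$ with $f(z)=0$. By (A.1), $f'>0$ on $[z,\infty[$.

*Case 2.* For $N=2$, choose $\xi$ with $\min f=0$, and let $z=z^*$ be the largest minimizer. By (A.1), $z^*\to1/2$, so $f'(z^*)=0$. On $[z^*,1]$,

$$(\rho-1)yf'(y)=f(\rho y)-(1+\varepsilon\phi)f(y)-\phi\gamma(y)/2.$$

By (A.1), the right side has derivative $\rho-1+o(1)$. So $f'>0$ on $]z^*,\infty[$. We define $U=f$ above $z^*$ and $U=0$ below.

In both cases $0\le f\le y$ on $[z,\infty[$, so the truncation is inactive there. Also, $f-T_z/N\to0$ on bounded sets.

Let $y^\sharp$ be the unique point with $\varepsilon f=(1-1/N)\gamma$. Since $f\le y$, we have $\varepsilon y^\sharp\ge1/3$. On $[z,y^\sharp]$, $Af=\gamma/N$. Above $y^\sharp$, let all players choose $\varepsilon f/[(N-1)\gamma]$ until this reaches 1, and choose 1 thereafter. With common payoff $f$, these actions satisfy (2) above $y^\sharp$.

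*Step B: An unequal division.* Fix a real number $m\in\,]N-1,N[$ and put $\zeta=\max\{z,1/m\}$. Let $g^0=0$ on $[z,\zeta]$, and

$$g^0(y)=y-\zeta-\tfrac1m\ln(y/\zeta)\qquad\text{for }y\ge\zeta.$$

This function is $C^1$ on $[z,\infty[$, and $Lg^0=1/m$ above $\zeta$.

For $\eta>0$, take a non-increasing $C^1$ function $\chi$ that equals 1 on $[0,e\rho^2]$, vanishes for large $y$, and satisfies $|y\chi'(y)|\le\eta/\ln y$ for $y\ge e$. It exists because $\int^\infty dy/(y\ln y)=\infty$. Set $g=\chi g^0+(1-\chi)f$. We claim that, if first $\eta$ and then $\varepsilon$ is chosen small, then $g=f$ on $[y^\sharp,\infty[$ and

$$0\le Ag<\frac\gamma{N-1}\ \text{ on }[z,y^\sharp],\qquad0\le(N-1)g'<Nf'\ \text{ on }]z,y^\sharp].\tag{A.2}$$

The support of $\chi$ does not depend on $\varepsilon$, so it lies below $y^\sharp$. Outside this support, $g=f$ and (A.2) is clear. If $z<\zeta$, then on $[z,\zeta]$ we have $g'=0$ and $Ag=g^0(\rho y)/\phi\in[0,1/m]$, because $g^0(\rho/m)=\phi/m$.

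On the rest of the support, put $d=g^0-f$. By Lemma 1(a), $|d|\le C\ln y$ for $y\ge e$, with $C$ independent of $\eta$ and $\varepsilon$. The identity

$$\phi L(\chi d)=\chi\,\phi Ld+d(\rho y)[\chi(\rho y)-\chi(y)]-(\rho-1)y\chi'd$$

and (A.1) then give

$$Ag=\frac\chi m+\frac{1-\chi}N+O(\eta)+o(1),\qquad g'=1-\frac1y\Big(\frac\chi m+\frac{1-\chi}N\Big)+O(\eta)+o(1).$$

The second formula has no error term on $[\zeta,e\rho^2]$. Since $1/N<1/m<1/(N-1)$, and $1-1/(Ny)\ge1-m/N>0$ for $y\ge\zeta$, this proves (A.2).

*Step C: Taking turns.* Suppose that regular *targets* $\hat f_1,\dots,\hat f_N$ vanish at $z$. Suppose also that the *shares* $\alpha_n=A\hat f_n/\gamma$ are continuous, non-negative and sum to one on an interval $[z,y^\circ]$ with $y^\circ<1/\varepsilon$. Cut $]z,y^\circ]$ into finitely many cells $]z_i,z_{i+1}]$ with $z_{i+1}\le\rho z_i$.

We seek actions $k_n\in\{0,1\}$ with $K=1$, and payoffs $f_n=\hat f_n+e_n$ with $Af_n=k_n\gamma$. The errors $e_n$ are to vanish at all cell endpoints and above $y^\circ$. Put

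$$\sigma=\frac{1+\varepsilon\phi}{\rho-1},\qquad d\nu=\frac{\phi\gamma(y)\,y^{\sigma-1}}{\rho-1}\,dy,\qquad\tilde\alpha_n(y)=\alpha_n(y)+\frac{e_n(\rho y)}{\phi\gamma(y)}.$$

On a cell, the requirement becomes

$$y^\sigma e_n(y)=\int_{z_i}^y(\tilde\alpha_n-k_n)\,d\nu,\qquad e_n(z_{i+1})=0.\tag{A.3}$$

Work from the top cell downwards. On the current cell, the $\tilde\alpha_n$ are already known and sum to one. If they are non-negative, we solve (A.3) by giving player $n$ finitely many intervals, open on the left and closed on the right, whose total $\nu$-measure is his *quota* $w_n=\int_{z_i}^{z_{i+1}}\tilde\alpha_n\,d\nu$. The resulting payoffs have three properties.

(C1) On the cell, $\sum_ne_n=0$, and $|y^\sigma e_n|$ is at most the $\nu$-measure of the cell. So errors do not accumulate.

(C2) If a player's whole quota is placed at the left end of the cell, then $e_n\le0$ on the cell. If it is placed at the right end, then $e_n\ge0$.

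(C3) If $f_n(\rho y)\ge\phi\gamma(z)$ for all $y\in[z,x]$, where $x\le y^\circ$, then $f_n\ge0$ on $[z,x]$. This is because $(\rho-1)(y^\sigma f_n)'=y^{\sigma-1}[f_n(\rho y)-\phi k_n\gamma]$.

Let everybody play S on $[0,z]$. Then (2) holds on $[0,y^\circ]$ provided that, for all $n$,

$$0\le\varepsilon f_n\le\gamma\ \text{ on }[z,y^\circ],\qquad f_n\le\phi\gamma(z)\ \text{ on }[z,\rho z].\tag{A.4}$$

The first condition makes the turns optimal, and the second makes S optimal on $[0,z]$.

In the next two proofs, $y^\circ=y^\sharp$ and $z_i=z\rho^{i/J}$ for a large integer $J$, with the top cell cut off at $y^\sharp$. Thus $\rho z$ is a cell endpoint. For fixed $\varepsilon$, (C1) bounds $|e_n|$ and $|\tilde\alpha_n-\alpha_n|$ by a constant times $1/J$.

PROOF OF PROPOSITION 2(ii): Take $f$ from Case 1. At $m=N-1$, the number $T_z(\rho z)-(N-1)g^0(\rho z)$ equals $T_z(x)+\rho z-x$ with $x=\min\{\zeta,\rho z\}$. It is therefore at least $M(z)>\phi$. Fix $m>N-1$ so close to $N-1$ that it still exceeds $\phi$. Since $z<\omega_N^=$, for small $\varepsilon$ we have

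$$f(\rho z)<\phi\gamma(z)<Nf(\rho z)-(N-1)g(\rho z).$$

Fix such an $\varepsilon$ for which (A.2) holds. There is a $\theta\in\,]0,1[$ for which the targets

$$\hat f_n=\theta g+(1-\theta)f\quad(n\ge2),\qquad\hat f_1=Nf-(N-1)\hat f_2$$

satisfy $\hat f_1(\rho z)=\phi\gamma(z)>\hat f_2(\rho z)$. By (A.2), all shares and all derivatives $\hat f_n'$ are positive on the compact interval $[z,y^\sharp]$. So Step C can be carried out for large $J$.

In cells above $\rho z$, put player 1 at the right end. In cells below $\rho z$, put him at the left end and cut the remainder into $J$ blocks of equal $\nu$-measure. Divide each block among the other players in proportion to their quotas. We now check (A.4) for large $J$.

*Upper bounds.* The targets are increasing, so $\varepsilon\hat f_n\le(1-1/N)\gamma(y^\sharp)$ on $[z,y^\sharp]$. Hence $\varepsilon f_n\le\gamma$. On $[z,\rho z]$, (C2) gives $f_1\le\hat f_1\le\phi\gamma(z)$. The other players satisfy the same bound because $\hat f_2(\rho z)<\phi\gamma(z)$.

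*Non-negativity for player 1.* Above $\rho z$, (C2) gives $f_1\ge\hat f_1\ge\phi\gamma(z)$. Now apply (C3).

*Non-negativity for $n\ge2$.* Above $\rho z$, this follows from $e_n\to0$. In a cell below $\rho z$, $e_n\ge0$ on player 1's interval. That interval has length at least $c/J$, so $\hat f_n\ge c'/J$ on the remainder, for positive constants $c$ and $c'$. Let $w$ be the measure of the cell and $t=\nu(]z_i,y])$. The division into blocks gives

$$\int_{z_i}^yk_n\,d\nu\le\frac{w_nt}w+\frac wJ,\qquad\text{while}\qquad\int_{z_i}^y\tilde\alpha_n\,d\nu\ge\frac{w_nt}w-w\operatorname{osc}\tilde\alpha_n.$$

The oscillation of $\tilde\alpha_n$ over a cell tends to zero uniformly as $J\to\infty$, and $w$ is of order $1/J$. By (A.3), the negative part of $e_n$ is of smaller order than $1/J$. Hence $f_n\ge0$.

Together with the symmetric actions of Step A, for which $K\ge1$, this is the required equilibrium. ■

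PROOF OF PROPOSITION 3 (EXISTENCE): Take $f=U$ and $z=z^*$ from Case 2, and fix $m\in\,]1,2/\rho[$. For small $\varepsilon$ we have $\rho z<\zeta=1/m$, so $g(\rho z)=0$. Use the targets $\hat f_2=g$ and $\hat f_1=2U-g$. By (A.2), both are non-decreasing, $\hat f_1>0$ above $z$, and $0\le\alpha_2<1$ on $[z,y^\sharp]$.

In every cell, put player 1 on the left and player 2 on the right. By induction and (C2), $e_2\ge0$, so $\tilde\alpha_2\ge0$. For large $J$, also $\tilde\alpha_2<1$. Step C can therefore be carried out. It yields $f_2\ge g\ge0$ and $f_2(\rho z)=0$. By (10), $f_1(\rho z)=\phi\gamma(z)$.

To show that $f_1\ge0$, note that on $]z,y^\sharp]$, whoever experiments,

$$(\rho-1)yf_1'(y)\ge f_1(\rho y)-(1+\varepsilon\phi)f_1(y)-\phi\gamma(y).\tag{A.5}$$

Evaluate the right side at $y=\rho z$ with $\hat f_1$ in place of $f_1$. As $\varepsilon\to0$, it tends to

$$T_{1/2}(\rho^2/2)-g^0(\rho^2/2)-2\phi=(\rho-1)^2-g^0(\rho^2/2).$$

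This is positive, because $g^0(\rho^2/2)\le g^0(\rho/m)=\phi/m<(\rho-1)^2$.

Fix a small $\varepsilon$. For all large $J$, (A.5) then makes $f_1$ increasing on a neighborhood of $\rho z$ that does not depend on $J$. By (C3), $f_1\ge0$ on an interval $[z,x]$, with $x>z$ independent of $J$. On $[x,y^\sharp]$, $\hat f_1$ is bounded away from zero, so $f_1\ge0$ there too for large $J$.

As in the previous proof, $\varepsilon f_n\le\gamma$. Finally, $f_n\le2U\le\phi\gamma(z)$ on $[z,\rho z]$. So (A.4) holds, and we have an equilibrium with average payoff $U$. ■

PROOF OF PROPOSITION 4: Write $\omega=\omega_2$. By Corollary 1, $1/2<\omega<1$, so $\rho\omega>1$. For $z\in[1/2,1]$,

$$M(z)=T_z(1)+\rho z-1=(\rho-2)z+1+\ln z.$$

Fix $\eta\in\,]0,1/12]$ and put $y_s=(1/3+\eta)/\varepsilon$.

*Step 1: An equilibrium in which player 2 works alone up to $y_s$.* The construction is a variant of the numerical one in KR's Section 7.2. Given $(\xi_1,\xi_2)\in[0,1/\varepsilon]^2$, let $g_n$ equal (3) with $\xi=\xi_n$ above $1/\varepsilon$. Continue downwards through four phases.

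| Phase | $Lg_1$ | $Lg_2$ | Ends at |
|---|---|---|---|
| I | $(\varepsilon\langle g_1\rangle+\gamma)/2$ | $(\varepsilon\langle g_2\rangle+\gamma)/2$ | first point with $\varepsilon g_2\le\gamma$ |
| II | $\varepsilon\langle g_1\rangle+\gamma$ | $\varepsilon\langle g_2\rangle$ | first point with $\varepsilon g_1\le\gamma$ |
| III | $\gamma$ | $\gamma$ | $y_s$ |
| IV | $\varepsilon\langle g_1\rangle$ | $\varepsilon\langle g_2\rangle+\gamma$ | $1/2$ |

Here $\langle\cdot\rangle$ truncates to $[0,y]$ for $y>1$, and to $[-1,1]$ for $y\le1$.

For $y>1$ we have $0\le Lg_n\le1$, hence $1-1/y\le g_n'\le1$. In particular, $g_n\le y+\ln3$ for $\varepsilon y\in[1/3,1]$, so phases I and II end above $y_s$. Also, $\varepsilon g_n-\gamma$ has slope at least $\varepsilon$ for $y>1$. The endpoints of these phases, and hence the $g_n$, are thus continuous in $(\xi_1,\xi_2)$. Lemma 1(b) gives, uniformly in $(\xi_1,\xi_2)$,

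$$g_1'=1+O\big(\sqrt{\varepsilon/y}\big),\qquad g_2'=1-1/y+O\big(\sqrt{\varepsilon/y}\big).\tag{A.6}$$

Since $(\rho-1)\omega\ge\phi$, we can fix $z_-\in\,]1/2,\omega[$ with $\rho z_->\phi$. For $z\in[z_-,1]$, and with $G=g_1+g_2$, define

$$\Psi_1=g_1(\rho z)-\phi\gamma(z),\qquad\Psi_2=\min_{[1/2,2]}g_2,\qquad\Psi_3=\Psi_1+\Psi_2-G(z).$$

For $n=1,2$, the function $\Psi_n$ is negative when $\xi_n=0$. When $\xi_n=1/\varepsilon$, we have $g_n\ge y$ on $[1,1/\varepsilon]$, which together with (A.6) makes $\Psi_n$ positive. By (A.6), $\Psi_3\to M(z)-\phi$ uniformly, so $\Psi_3$ is negative at $z_-$ and positive at 1.

A continuous map on a box has a zero if each component takes opposite signs on the corresponding pair of faces (Miranda, 1940). Choose a zero of $(\Psi_1,\Psi_2,\Psi_3)$, and let $\zeta$ minimize $g_2$ on $[1/2,2]$. Then $z\to\omega$, $\zeta\to1$, and

$$G(z)=0,\qquad g_1(\rho z)=\phi\gamma(z),\qquad g_2(\zeta)=0.$$

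By (A.6), $g_2\to y-1-\ln y$ and $g_1\to T_\omega(1)+y-1$ on bounded sets, where $0<T_\omega(1)<1$. With the slope bounds above, this shows that the truncations are inactive on $[z,\infty[$. Hence $g_2'(\zeta)=0$ and $g_2(\rho\zeta)=\phi\gamma(\zeta)$. Integrating (A.6) also gives $g_1-g_2=\ln y+O(1)>0$ on $[y_s,1/\varepsilon]$.

Above $\zeta$, the following actions therefore satisfy (2) with payoffs $g_n$:

- Both players use R in phase I and above it.
- Player 1 alone uses R in phase II.
- $(k_1,k_2)=(\varepsilon g_2/\gamma,\ \varepsilon g_1/\gamma)$ in phase III.
- Player 2 alone uses R on $]\zeta,y_s]$.

As $\zeta<\rho z$, we can treat $]z,\zeta]$ as a single cell in Step C. The targets are $(G,0)$ on this cell and $(g_1,g_2)$ above it. The share $\alpha_2=g_2(\rho y)/[\phi\gamma(y)]$ lies in $[0,1]$. Put player 2 on the right. Then his payoff is non-negative by (C2), and player 1's by (C3).

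On $[z,\zeta]$, both payoffs are thus at most $G\le G(\zeta)=g_1(\zeta)\le\phi\gamma(z)$. On $[\zeta,\rho z]$, we have $g_1\le g_1(\rho z)=\phi\gamma(z)$ and $g_2\le g_2(\rho\zeta)\le\phi\gamma(z)$. So (A.4) holds. We obtain an equilibrium that stops at $z$ and has total payoff $G>0$ above $z$.

*Step 2: A uniformly best equilibrium has $K>1$ at most optimistic beliefs.* Suppose that uniformly best equilibria exist along a sequence $\varepsilon\to0$. Denote their payoffs by $f_n$, the total by $F$, the intensity by $K$, and the stopping point by $\bar y$. Using Lemma 2, label the players so that $f_1(\rho\bar y)=\phi\gamma(\bar y)$. As $F\ge G>0$ above $z$, we have $\bar y\le z$. Proposition 2(i) then gives $\bar y\to\omega$.

From now on, write $x=\varepsilon y$. By (5) and (3), $\varepsilon f_n=x+o(1)$ and $\varepsilon g_n=x+o(1)$ uniformly on $[\zeta,1/\varepsilon]$, and $\varepsilon(f_n-g_n)\to0$ uniformly on $[\zeta,\infty[$. We claim that the Lebesgue measure of

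$$B=\{x\in[1/3,1]:K(x/\varepsilon)\le1\}$$

tends to zero.

Fix $z'\in\,]\omega,\omega_2^=[$, and let $f$ be the average payoff of the equilibrium that the proof of Proposition 2(ii) constructs for $z'$. Above $z'$, we have $F\ge2f>0$. By (9), $W=LF-2H(y,F/2)$ is non-negative there, and monotonicity of $H$ gives $L(F-2f)\ge W$. Started at $1/\varepsilon$, the process $Y$ slides through every level down to $z'$. So (4) and (5) give

$$\frac\phi{\rho-1}\int_{1/3}^1W(x/\varepsilon)\,\frac{dx}x\le\mathrm E_{1/\varepsilon}\int_0^{\tau_{z'}}L(F-2f)(Y_t)\,dt\le F(z')\le2(z'-\bar y).$$

As $z'$ can be arbitrarily close to $\omega$, the left side tends to zero. On $B$, however, $LF\ge\varepsilon F+\gamma$, and therefore

$$W\ge\min\{\varepsilon F/2,\ \varepsilon F-\gamma\}=\min\{x,\ 3x-1\}+o(1).$$

This proves the claim.

*Step 3: Pointwise comparisons.* Let $Q_n=A(f_n-g_n)$ above $\zeta$, and $Q=A(F-G)$ above $z$.

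On $]\zeta,y_s]$, $Ag_1=0$. If $K\le1$, then $Af_1\ge0$ by (2). If $K>1$, then $Af_1\ge\gamma-\varepsilon f_1\ge1-2x\ge1/6$. Hence

$$Q_1\ge0\ \text{ on }]\zeta,y_s],\qquad Q_1\ge1/6\ \text{ for }x\in[1/3,1/3+\eta]\setminus B.\tag{A.7}$$

On $]z,y_s]$, $AG=\gamma$ and $K>0$. If $K\le1$, then $AF\ge\gamma$. If $K>1$, then $AF\ge2\gamma-2x$. Hence

$$Q\ge-\max\{3x-1,0\}\ \text{ on }]z,y_s].\tag{A.8}$$

For $x\in\,]1/3+\eta,1]\setminus B$, both players are active, so

$$Lf_n\ge\max\{\gamma,(\varepsilon f_n+\gamma)/2\}=\max\{1-x,1/2\}+o(1).$$

On the same range, $Lg_n\le\max\{1-x,1/2\}$ outside phase II, which shrinks to the point $x=1/2$. For $x>1$, $Q_n=-\varepsilon(f_n-g_n)/2$. Above $y_s$, therefore, $Q_1$ and $Q$ are uniformly bounded. Their negative parts there are uniformly $o(1)$ outside a set of $x$ whose measure tends to zero.

*Step 4: Occupation times.* Below, $c$ and $C$ denote positive constants independent of $\varepsilon$ and $\eta$.

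From a starting point at most $\rho$, the martingale $Y$ reaches $[y,\infty[$ with probability at most $\rho/y$. Once it has done so, the expected number of its passages through $y$ is a finite constant, by scale invariance and transience. Each passage occurs at speed $(\rho-1)y/\phi$. So the expected time that $\varepsilon Y$ spends in a set $D\subset[1/3,\infty[$ is at most $C\varepsilon\int_Dx^{-2}dx$.

For a lower bound, start at $\rho\bar y$, and note that $\rho\bar y-\zeta\to\rho\omega-1>0$. Let $\tau$ be the exit time from $]\zeta,y_s[$. Let $q>1$ solve $Ly^q=\varepsilon y^q$, so that $q=1+O(\varepsilon)$. Since $A(y^q-\zeta^q)\ge0$,

$$(\rho\bar y)^q-\zeta^q\le(\rho y_s)^q\ \mathrm E\big[e^{-\varepsilon\tau};\,Y_\tau\ge y_s\big].$$

The expectation is thus at least $c\varepsilon$. After such an exit, $Y$ slides to $1/(3\varepsilon)$ without a jump, in bounded time, with probability bounded away from zero. So the expected time, discounted at rate $\varepsilon$, that $\varepsilon Y$ spends before $\tau_\zeta$ in a set $D\subset[1/3,1/3+\eta]$ is at least $c\varepsilon|D|$.

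*Step 5: The contradiction.* Apply Dynkin's formula with discount rate $\varepsilon$ to the bounded function $G-F$. By (A.8), Steps 3 and 4, and the bound $F(z)\le2(z-\bar y)$,

$$\begin{aligned}(G-F)(\zeta)&=-F(z)\,\mathrm E_\zeta e^{-\varepsilon\tau_z}+\mathrm E_\zeta\int_0^{\tau_z}e^{-\varepsilon t}Q(Y_t)\,dt\\&\ge-2(z-\bar y)-C\eta^2\varepsilon-o(\varepsilon).\end{aligned}$$

Since $g_2(\zeta)=0\le f_2(\zeta)$, the same lower bound holds for $(g_1-f_1)(\zeta)$. A second application, now using (A.7), gives

$$\begin{aligned}(g_1-f_1)(\rho\bar y)&=(g_1-f_1)(\zeta)\,\mathrm E_{\rho\bar y}e^{-\varepsilon\tau_\zeta}+\mathrm E_{\rho\bar y}\int_0^{\tau_\zeta}e^{-\varepsilon t}Q_1(Y_t)\,dt\\&\ge-2(z-\bar y)+(c\eta-C\eta^2)\varepsilon-o(\varepsilon).\end{aligned}$$

On the other hand, $f_1(\rho\bar y)=\phi\gamma(\bar y)\ge\phi\gamma(z)=g_1(\rho z)$. By (A.6) and $\rho>2$,

$$(g_1-f_1)(\rho\bar y)\le g_1(\rho\bar y)-g_1(\rho z)\le-2(z-\bar y).$$

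For $\eta<c/C$ and small $\varepsilon$, the last two inequalities are incompatible. ■
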